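\documentclass[11pt]{article}
\usepackage[letterpaper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\sd}{sd}

\title{The Double Descent Plateau in Fully Trained Two Layer\\ ReLU Networks for Binary Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compute the test error of the global minimizer of an $l_2$-regularized empirical risk over two-layer ReLU networks with $k$ hidden units and all parameters trained. The data are $n$ samples from two Gaussian clusters in dimension $d$. We let $n/d\to\alpha$ and then $k\to\infty$. For every large fixed regularization strength $\lambda$, the test error falls close to the Bayes error, rises, and falls again. On the scale $\alpha\asymp k\log k$ the curve has a plateau whose height is exactly the error of the nearest neighbor rule. For the hinge and ramp losses the plateau extends to $\alpha=k\log k/(9H)$ when $\lambda$ is fixed, where $H$ is the conditional entropy of the label. It extends to the interpolation threshold $k\log k/(3H)$ when $\lambda$ is negligible. For the ramp loss we find the whole second descent, and its dependence on $\lambda$, in closed form. The main tool is a noise stability theorem for ReLU networks with arbitrary weights.
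\end{abstract}

\section{Introduction}
A learning method can get worse when it is given more data. In the double descent phenomenon \cite{BHMM}, the test error falls, climbs to a maximum near the point where the model can just fit its training set, and then falls again. The interest in this behavior comes from neural networks, while most exact descriptions of it concern models that are linear in their trained parameters.

Abeykoon, Beknazaryan and Sang \cite{ABS} asked for such a description for a two-layer ReLU classifier on a mixture of two Gaussians. They take the global minimizer of an $l_2$-regularized margin loss and study its test error as a function of $\alpha=n/d$ and the regularization strength $\lambda$. Their network has one hidden unit, and their limiting equations have the same form as those of the linear classifier in \cite{MKLUZ}. The resulting curve peaks at $\alpha=1$, and a moderate $\lambda$ removes the peak. We take up their question for networks with many trained hidden units.

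\subsection{Earlier results}
Exact test errors are known for linear classifiers \cite{DKT,MKLUZ}, random features \cite{MM}, lazily trained networks \cite{MZ} and quadratic activations \cite{ETZK}. Recent work on non-convex problems treats single-layer models \cite{CCGM}, landscapes that become trivial at large $\alpha$ \cite{MS}, and the errors reachable by a class of iterative algorithms \cite{MZ3}. To our knowledge, none of these gives the test error of the global minimizer of a fully trained ReLU network across its interpolation threshold.

The position of that threshold is itself a classical question. Constructions going back to Baum \cite{Baum,BELM} fit order $kd$ labels, while counting arguments allow order $kd\log k$ \cite{MD}. Upper bounds under margin constraints are given in \cite{MZ,MZ2}. For ReLU networks with fixed output weights and no biases, the replica method predicts order $kd$ \cite{NO}.

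The closest results in spirit concern discrete hypothesis classes. Under independent label noise of rate $p$, the shortest interpolating program \cite{MaS} and the smallest interpolating deep threshold network with binary weights \cite{HHVESS} have test error close to $2p(1-p)$. Their mechanism, in which memorizing the noise uses up the whole description length, also drives our plateau. To use it for real weights and weight decay, one has to find the description length of a ReLU classifier of given width and norm, including its leading constant.

\subsection{Our contribution}
Let $p(x)$ be the conditional probability that the Bayes rule is wrong at $x$, and let $H$ be the conditional entropy of the label. We show that a network of width $k$, regularized with strength $\lambda$, can spend
\[
r=\frac{\chi\,k\log k}{3\alpha}\quad\text{nats per sample},\qquad
\chi=\min\Big\{1,\ \frac13\Big(1-\frac{2\log\lambda}{\log k}\Big)_+\Big\},
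\]
on fitting noise, and that this number determines its test error (Theorem \ref{main}).
\begin{itemize}
\item If $r>H$, every global minimizer of the hinge or ramp risk has limiting test error $2\E p(1-p)$. This is the nearest neighbor error of Cover and Hart \cite{CH}.
\item If $r\le H$, the training and test errors of every global minimizer of the ramp risk follow an explicit rate--distortion formula.
\item Without regularization, the interpolation threshold is $\alpha\sim k\log k/(3H)$. There every network that fits the data has the nearest neighbor error, however it was found (Theorem \ref{unreg}).
\end{itemize}
Together with a standard bound for smaller $\alpha$, this proves double descent for the global minimizer at fixed $\lambda$.

\section{Visualizing the double descent}
Take the teacher model of \cite{ABS} with equal cluster sizes, for which $H\approx0.356$. For the ramp loss, a large fixed $\lambda$ and $k\to\infty$, the curve passes through three stages.
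\begin{center}
\begin{tabular}{lll}
\hline
Range of $\alpha$ & Test error & Value\\ \hline
$\lambda\ll\alpha\ll\lambda^2$ & near the Bayes error & $0.159$\\
$\alpha=\bar\alpha k\log k$, \ $0<\bar\alpha\le 1/(9H)\approx0.312$ & plateau & $0.225$\\
$\alpha=\bar\alpha k\log k$, \ $\bar\alpha>1/(9H)$ & second descent & from $0.225$ to $0.159$\\ \hline
\end{tabular}
\end{center}
The network has about $kd$ parameters. The second descent therefore starts only when the sample size exceeds the parameter count by a factor of order $\log k$.

\section{Two layer network with all parameters trained}
\subsection{Student model}
With $\sigma(z)=\max(0,z)$, a \emph{network} is a function
\begin{equation}\label{student}
f(x)=b+\sum_{j=1}^k a_j\sigma(w_j^Tx-t_j),\qquad \|f\|:=\sum_{j=1}^k|a_j|\,|w_j| ,
\end{equation}
where $|\cdot|$ is the Euclidean norm. It predicts $\sgn f(x)$, with $\sgn 0=-1$.

\subsection{Data generation - teacher model}
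The samples $(x_i,y_i)$, $i\le n$, are independent. The label equals $\pm1$ with probability $\rho_{\pm1}\in(0,1)$, and $x=y\mu+\epsilon$ with $\epsilon\sim N(0,I_d)$ and $|\mu|=m>0$. The proofs are unchanged if only $|\mu|\to m$, which covers \cite{ABS} with $m=1$.

Put $s=x^T\mu/m$ and $s_0=\log(\rho_{-1}/\rho_1)/(2m)$. The part of $x$ orthogonal to $\mu$ is standard Gaussian and independent of $(s,y)$. The Bayes rule is $y^*=\sgn(s-s_0)$, and given $x$ it is wrong with probability $p=(1+e^{2m|s-s_0|})^{-1}$. With $h$ the binary entropy in nats, set
\[
R_B=\E p,\qquad R_{NN}=2\E p(1-p)>R_B,\qquad H=\E h(p).
\]

\subsection{Loss and risk}
The test error is $R(f)=\PP(\sgn f(x)\ne y)$, and $\hat R(f)$ is the fraction of misclassified training points. We use the hinge loss $l(u)=(1-u)_+$ and the ramp loss $l(u)=\min\{2,(1-u)_+\}$. For $\lambda>0$, let $\hat f$ be any global minimizer of
\[
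\sum_{i=1}^n l(y_if(x_i))+\frac{\lambda d}{2}\sum_{j=1}^k(a_j^2+|w_j|^2).
\]
With $w_j=\beta_j/\sqrt d$, the first layer is penalized as in \cite{ABS}. Since $\sigma$ is homogeneous, $\hat f$ minimizes
\begin{equation}\label{risk}
\frac1n\sum_{i=1}^n l(y_if(x_i))+\frac\lambda\alpha\|f\|,\qquad\text{and }\ \|\hat f\|\le\frac\alpha\lambda
\end{equation}
by comparison with $f=0$. The ramp loss satisfies
\begin{equation}\label{ramp}
\frac1n\sum_{i=1}^n l(y_if(x_i))=\int_{-1}^1\hat R(f-t)\,dt .
\end{equation}

\subsection{Asymptotic setting and fixed quantities}
First $n,d\to\infty$ with $n/d\to\alpha$, and with $k$ and $\lambda$ fixed. Then $k\to\infty$ with
\begin{equation}\label{regime}
\frac{\alpha}{k\log k}\to\bar\alpha\in(0,\infty),\qquad \frac{\log(\alpha/\lambda)}{\log k}\to\theta\in(0,\infty].
\end{equation}
A fixed $\lambda$ gives $\theta=1$. An event holds \emph{with high probability} (whp) if its probability tends to one in this iterated limit. Convergence of random quantities is in probability in the same sense. We write $L=\log k$, and the constants $c,C>0$ do not depend on $k$ or $d$. Define
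\[
\chi(\theta)=\min\{1,(2\theta-1)_+/3\}.
\]
For $r\in[0,H]$, let $\delta\in[0,\frac12]$ be the unique solution of $\E(h(p)-h(\delta))_+=r$, and put
\begin{equation}\label{curve}
q_r=\frac{(p-\delta)_+}{1-2\delta},\qquad D(r)=\E\min(p,\delta),\qquad T(r)=R_B+\E(1-2p)q_r ,
\end{equation}
with $q_0=0$. The functions $D$ and $T$ are continuous. As $r$ goes from $0$ to $H$, $D$ decreases strictly from $R_B$ to $0$, and $T$ increases strictly from $R_B$ to $R_{NN}$.

These quantities come from the dual form of the binary rate--distortion problem \cite{Berger}. For $\beta\in(0,\infty]$ and $q\in[0,1]$, let
\[
Z_0=1-q+qe^{-\beta},\qquad Z_1=q+(1-q)e^{-\beta},\qquad G_\beta(p,q)=-(1-p)\log Z_0-p\log Z_1 .
\]
For a function $q(s)$, write $Z(s,y)$ for $Z_0$ if $y=y^*$ and for $Z_1$ otherwise. The function $G_\beta$ is strictly convex in $q$. Take $r>0$, $e^{-\beta}=\delta/(1-\delta)$ and $q=q_r$. If $p>\delta$, then $Z_0=\frac{1-p}{1-\delta}$, $Z_1=\frac p{1-\delta}$ and $\partial_qG_\beta=0$. If $p\le\delta$, then $\partial_qG_\beta\ge0$ at $q=0$. Hence
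\begin{equation}\label{dual}
q_r=\arg\min_qG_\beta(p,q),\qquad \E G_\beta(p,q_r)=r+\beta D(r),
\end{equation}
where $\beta D(r)$ is read as $0$ when $r=H$.

\section{Generalization}
In this section we bound how much noise a network can fit. We then show that a network attaining the bound has test error $T(r)$.

For $2<K<3$, let $\mathcal G_K$ be the set of functions, on a Euclidean space of any dimension, that are the sum of an affine function and at most $k$ units $a_j\sigma(w_j^T\xi-t_j)$ with
\begin{equation}\label{frame}
|w_j|=1,\qquad \sum_jw_jw_j^T\preceq KI .
\end{equation}
The $a_j$ and $t_j$ are arbitrary. Put $f_{z,\varrho}(\xi)=f(\sqrt{1-\varrho^2}z+\varrho\xi)$ and $V(f)=\Var\one\{f(\xi)>0\}$. Here $z$ and $\xi$ are standard Gaussian.

\begin{theorem}\label{stab}
For $2<K<3$ and $\varepsilon>0$ there is $J$ such that $\E_zV(f_{z,L^{-J}})\le\varepsilon$ for all large $k$ and all $f\in\mathcal G_K$.
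\end{theorem}

The proof is in the supplementary material. The result is in the spirit of Peres's theorem on weighted majority \cite{Peres}. The limit $K<3$ reflects the fact that three parallel units can form a narrow tent, and it is the source of the factor $1/3$ in our formulas.

Any network can be written as $f(x)=\phi(Ux)$, where $U\in\R^{k\times d}$ has orthonormal rows and $\phi$ is a network on $\R^k$. Call $f$ \emph{$(\chi,\varepsilon)$-stable} if there is $0\prec\Gamma\preceq I$ with
\[
-\tfrac12\log\det\Gamma\le(\chi/3+\varepsilon)kL,\qquad \PP(\sgn\phi(z)\ne\sgn\phi(z'))\le\varepsilon,
\]
where $z,z'$ are jointly Gaussian, each is standard, and their cross-covariance is $I-\Gamma$.

\begin{lemma}\label{forster}
Fix $\varepsilon>0$ and $\theta>0$. For large $k$, every network is $(1,\varepsilon)$-stable. If $\|f\|\le k^\theta$, then $f-t$ is $(\chi(\theta),\varepsilon)$-stable for all $t\in\R$ outside a set of measure at most $\varepsilon$.
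\end{lemma}

\begin{proof}
Write $\phi$ as in \eqref{student} with $|w_j|=1$. For the first claim, which implies the second when $\theta\ge2$, put $\chi=1$ and call every unit heavy. For $\theta<2$, put $\chi=\chi(\theta)$ and call a unit heavy if $|a_j|>k^{\theta-1}L$. In that case at most $k/L$ units are heavy. The other units are light. Let $v_j=(kL)^{-2}$ for heavy units and $v_j=(k^\chi L)^{-2}$ for light ones.

We use a regularized form of Forster's transform \cite{Forster}. Fix $2<K'<K<3$, and let $\Gamma$ minimize
\[
-K'\log\det\Gamma+\sum_j\log(v_j+w_j^T\Gamma w_j)\qquad\text{over }0\prec\Gamma\preceq I .
\]
The minimum exists because the objective diverges as $\det\Gamma\to0$. Put $\tilde w_j=\Gamma^{1/2}w_j$. Comparing with $I$, and differentiating along $\Gamma^{1/2}(I-uee^T)\Gamma^{1/2}$ at $u=0+$ for each vector $e$, gives
\begin{equation}\label{kkt}
-K'\log\det\Gamma\le\sum_j\log(1+v_j^{-1})=(2\chi+o(1))kL,\qquad
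\sum_j\frac{\tilde w_j\tilde w_j^T}{v_j+|\tilde w_j|^2}\preceq K'I .
\end{equation}
Call a unit frozen if $|\tilde w_j|^2<v_jK'/(K-K')$. The vectors $\tilde w_j/|\tilde w_j|$ of the other units satisfy \eqref{frame}.

Write $z=z_0+\Gamma^{1/2}\xi$ with $z_0\sim N(0,I-\Gamma)$ independent of $\xi$. Replace each frozen unit by the affine function that it equals near $z_0$. The two differ only if the unit switches between $z_0$ and $z$, which has probability at most $C\sqrt{v_j}$. So no heavy frozen unit switches, except with probability $C/L$.

Let $\mathcal R$ be the total error made on the light frozen units. Its gradient in $\xi$ is $\sum\pm a_j\tilde w_j$, summed over those that switch. By the Gaussian Poincar\'e inequality and \eqref{kkt},
\[
\E\Var(\mathcal R\mid z_0)\le C\sum_{j\ \rm light}a_j^2v_j^{3/2}\le Ck^{2\theta-1-3\chi}L^{-2}\le CL^{-2}.
\]
Absorb $\E[\mathcal R\mid z_0]$ into the affine part. We get functions $\tilde\phi_{z_0}\in\mathcal G_K$ such that $|\phi(z)-\tilde\phi_{z_0}(\xi)|\le L^{-1/2}$ with probability $1-o(1)$. In the first claim the two are equal with probability $1-o(1)$. Since $\int\PP(|\phi(z)-t|\le L^{-1/2})\,dt=2L^{-1/2}$, the signs of $\phi-t$ and $\tilde\phi_{z_0}-t$ agree with probability $1-o(1)$ for all $t$ outside a set of measure $o(1)$.

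Now apply Theorem \ref{stab}, with $\varepsilon/4$, to $\tilde\phi_{z_0}-t$. It gives the required disagreement bound for the matrix $L^{-2J}\Gamma$. By \eqref{kkt}, $-\frac12\log\det(L^{-2J}\Gamma)\le(\chi/K'+o(1))kL$. Take $K'$ close to $3$.
\end{proof}

On $n'\ge2d$ points, networks realize at most
\begin{equation}\label{growth}
\exp\big(Ckd\log(n'/d)\big)
\end{equation}
sign patterns. Indeed, each unit has at most $(en'/(d+1))^{d+1}$ activation patterns, and once these are fixed the output is linear in $k(d+1)+1$ parameters.

\begin{lemma}\label{transfer}
For each $\varepsilon>0$ there is $\varepsilon'>0$ such that, whp, any two networks whose signs differ with probability at most $\varepsilon'$ have different signs on at most $\varepsilon n$ training points.
\end{lemma}

\begin{proof}
Let $\varepsilon'=1/(2N)$ for an integer $N$, and draw $Nn$ further points. If a bad pair exists, then with conditional probability at least $1/2$ it differs on at most $2n$ of all the points. A given set of at most $2n$ points occupies $\varepsilon n$ or more of the first $n$ places of a random ordering with probability at most $2^n(2/N)^{\varepsilon n}$. By \eqref{growth} and \eqref{regime}, for large $k$ there are at most $e^{Cn}$ disagreement sets, with $C$ independent of $N$. Choose $N$ large and take a union bound.
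\end{proof}

\begin{theorem}\label{gen}
Let $\chi\in[0,1]$ and $r=\chi/(3\bar\alpha)\le H$. There is a constant $P_r$ with the following property. For each $\varepsilon>0$ there is $\varepsilon'>0$ such that, whp, every $(\chi,\varepsilon')$-stable network has $\hat R(f)\ge D(r)-\varepsilon$, and every such network with $\hat R(f)\le D(r)+\varepsilon'$ satisfies
\[
|R(f)-T(r)|\le\varepsilon,\qquad |\PP(f(x)>0)-P_r|\le\varepsilon .
\]
\end{theorem}

\begin{proof}
\emph{A net.} Measure the distance between classifiers by their probability of disagreement under the standard Gaussian law. The functions $\sgn\phi$ on $\R^k$ form a VC class. So the stable ones have a finite $\varepsilon'$-net of stable elements, which does not depend on $d$.

Fix $\phi$ in this net and a matrix $U$. The distance between $\sgn\phi(Ux)$ and $\sgn\phi(U'x)$ is a function of $Q=U'U^T$, continuous for $\|Q\|_{\rm op}<1$. For uniformly distributed $U'$, the density of $Q$ on $\|Q\|_{\rm op}<1$ is
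\begin{equation}\label{haar}
c_d\det(I-QQ^T)^{(d-2k-1)/2},\qquad \log c_d=o(d)
\end{equation}
(see \cite{Eaton}). At $Q=I-\Gamma$ the distance is at most $\varepsilon'$, and $\det(I-QQ^T)\ge\det\Gamma$. So for large $d$ every ball of radius $2\varepsilon'$ has measure at least $\exp(-d(\chi/3+2\varepsilon')kL)$. A maximal packing for each $\phi$ now gives a $5\varepsilon'$-net $\mathcal N$ of the stable classifiers with $|\mathcal N|\le e^{n(r+C\varepsilon')}$. The law of $x$ has a Gaussian likelihood ratio that is bounded in $L^2$, so $\mathcal N$ is a $C\sqrt{\varepsilon'}$-net under this law.

\emph{A uniform inequality.} Let $N_f=\one\{\sgn f(x)\ne y^*\}$. Fix a finite $\beta>0$ and a bounded function $\omega(s)$. Let $q(s)$ minimize $G_\beta(p,q)+\omega q$ over $[0,1]$, and let $\Psi(\beta,\omega)$ be the mean of the minimum. Put
\[
\varphi_f=-\beta\one\{\sgn f(x)\ne y\}-\log Z(s,y).
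\]
A direct computation and the first-order condition for $q$ give
\[
\E[e^{\varphi_f}\mid x]=1-\partial_qG_\beta(p,q)(N_f-q)\le1+\omega(N_f-q).
\]
By Markov's inequality and a union bound, whp the sample mean of $\varphi_f$ is at most $\E\omega(N_f-q)+r+C\varepsilon'$ for all $f\in\mathcal N$. The sample mean of $-\log Z$ tends to $\E G_\beta(p,q)$. Now use Lemma \ref{transfer}. For any $\varepsilon_1>0$ and small enough $\varepsilon'$, whp all $(\chi,\varepsilon')$-stable networks satisfy
\begin{equation}\label{master}
\beta\hat R(f)+\E[\omega N_f]+r\ge\Psi(\beta,\omega)-\varepsilon_1 .
\end{equation}

\emph{Conclusion.} Let $0<r<H$, and take $\beta$ as in \eqref{dual}. The choice $\omega=0$ gives $\hat R(f)\ge D(r)-\varepsilon_1/\beta$. Since the minimizer in \eqref{dual} is unique,
\[
\Psi(\beta,u\omega)=r+\beta D(r)+u\,\E[\omega q_r]+o(u)\qquad(u\to0).
\]
Apply \eqref{master} to $\pm u\omega$, choosing first $u$ and then $\varepsilon_1,\varepsilon'$ small. If $\hat R(f)\le D(r)+\varepsilon'$, we get $|\E\omega(N_f-q_r)|\le\varepsilon$. Both claims follow, because
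\[
R(f)=R_B+\E(1-2p)N_f,\qquad \PP(f>0)=\PP(y^*=1)-\E y^*N_f .
\]
For $r=H$ the expansion holds at $\beta=\infty$, and $\Psi(\beta,\pm u\omega)\uparrow\Psi(\infty,\pm u\omega)$. So we choose $u$, then a large finite $\beta$, and then $\varepsilon_1,\varepsilon'$.

For $r=0$, use $G_\beta\ge(1-e^{-\beta})(p+(1-2p)q)$ with a small $\beta$ and $\omega=-\beta(1-2p)/2$. Then \eqref{master} gives $\hat R(f)\ge R_B+\frac12\E(1-2p)N_f-\beta-\varepsilon_1/\beta$. This suffices because $p<1/2$ almost surely.
\end{proof}

\section{Regularized empirical risk}
\subsection{Networks that attain the bound}
\begin{theorem}\label{build}
Let $0<\theta\le2$, $r=\chi(\theta)/(3\bar\alpha)$ and $\varepsilon_0>0$. Whp there is a network with $\|f\|\le k^\theta$ such that
\begin{itemize}
\item[(a)] if $r>H$, then $y_if(x_i)\ge1$ for all $i$;
\item[(b)] if $r\le H$, then its average ramp loss is at most $2D(r)+\varepsilon_0$.
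\end{itemize}
\end{theorem}

The construction adds up thin slabs, as in \cite{Baum}, and treats their directions as a random code, as in sparse regression codes \cite{VJT}.

\begin{proof}
If $\chi=\chi(\theta)=0$, take $L(s-s_0)$ clipped to $[-1,1]$, which uses two units. So assume $\chi>0$, that is, $\theta=(1+3\chi)/2$.

\medskip\noindent\underline{\textbf{The random code}}\medskip

Take $r'=H$ in case (a), and $r'$ slightly below $r$ in case (b). Let $\beta$ correspond to $r'$ as in \eqref{dual}. Given $(s,y)$, consider a random prediction $\hat y$ that differs from $y^*$ with probability $q(s)$, and tilt its law by the density
\begin{equation}\label{tilt}
\Lambda_{s,y}=e^{-\beta\one\{\hat y\ne y\}}/Z(s,y).
\end{equation}
Write $\Ent\Lambda=\E\Lambda\log\Lambda-\E\Lambda\log\E\Lambda$, and let $I_*$ be the mean of $\Ent\Lambda_{s,y}$ over $(s,y)$. For $q=q_{r'}$ the tilted error probability is $D(r')$, and $I_*=\E G_\beta-\beta D(r')=r'$. By approximation, fix a step function $q$ with finitely many values, all in $(0,1)$, such that $I_*<r$. We can do this so that the tilted error probability is zero in case (a) and at most $D(r)+\varepsilon_0/4$ in case (b). Then fix $\varepsilon>0$ with
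\begin{equation}\label{room}
I_*<(1-\varepsilon)^2(\chi-3\varepsilon)/(3\bar\alpha).
\end{equation}

Split the part of $x$ orthogonal to $\mu$ into independent standard Gaussian vectors $g\in\R^{d_1}$ and $g'\in\R^{d_2}$, with $d_2=\lfloor\varepsilon d\rfloor$. Let $B=\lfloor(1-\varepsilon)k/3\rfloor$ and $\eta=k^{-\chi+\varepsilon}$. For standard Gaussian $z\in\R^B$, let $\Sigma(z)$ be $\sum_{j\le B}(\eta-|z_j|)_+$, centered and scaled to unit variance.

The unscaled variance has order $k\eta^3$, and $(\eta-|u|)_+=\sigma(u+\eta)-2\sigma(u)+\sigma(u-\eta)$. So for $U\in\R^{B\times d_1}$ with orthonormal rows, $\Sigma(Ug)$ has $3B$ units and norm at most $Ck^{1/2}\eta^{-3/2}=Ck^{\theta-3\varepsilon/2}$. The summands of $\Sigma$ are bounded by $Ck^{-\varepsilon/2}$. By the Berry--Esseen and Bernstein inequalities,
\begin{equation}\label{tails}
\sup_t\PP(|\Sigma-t|\le2L^{-10})\le CL^{-10},\qquad \PP(|\Sigma|>L)\le2e^{-L^2/3},\qquad|\Sigma|\le k .
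\end{equation}
The law of $\Sigma$ is asymptotically normal and has no atom above its minimum. So there is a step function $\vartheta$, bounded uniformly in $k$, such that $\hat y=\sgn(\Sigma(z)-\vartheta(s))$ differs from $y^*$ with probability $q(s)$. Then \eqref{tilt} defines finitely many densities $\Lambda_{s,y}(z)\le C$ with respect to the Gaussian law.

\medskip\noindent\underline{\textbf{The overlap of two codewords}}\medskip

Let $\Lambda$ be one of these densities, and let $\|Q\|_{\rm op}<1$. Put $\Lambda_Q(z)=\E_{z'}\Lambda(Qz+(I-QQ^T)^{1/2}z')$, with $z'$ standard Gaussian. Put also $\eta_1=\eta k^\varepsilon$, $\eta_2=\eta k^{2\varepsilon}$ and $\kappa=k^{-\varepsilon/2}$. Let $E$ be the span of the right singular vectors of $Q$ with squared singular value above $1-\eta_2^2$. We claim that
\begin{equation}\label{overlap}
\E[\Lambda\log\Lambda_Q]\le\frac{\dim E}{B}\Ent\Lambda+C\kappa .
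\end{equation}

Write $z=z_0+\eta_1\xi$ with independent Gaussian $z_0$ and standard $\xi$. Let a bar denote conditional expectation given $(z_0,P_E\xi)$, where $P_E$ is the orthogonal projection. Along $E^\perp$ the function $\Lambda_Q$ is $C/\eta_2$-Lipschitz, because it is a bounded function smoothed by Gaussian noise of size at least $\eta_2$. The Poincar\'e inequality gives $\E|\Lambda_Q-\bar\Lambda_Q|\le C\kappa^2$. Since $\log\Lambda_Q\le\log(\bar\Lambda_Q+\kappa)+|\Lambda_Q-\bar\Lambda_Q|/\kappa$, the variational formula for entropy gives
\[
\E[\Lambda\log\Lambda_Q]\le\Ent\bar\Lambda+C\kappa=\Ent\E[\Lambda\mid z_0]+\E_{z_0}\Ent_\xi\bar\Lambda+C\kappa .
\]

For the first term, note that a function of one tent $(\eta-|z_j|)_+$ is a constant plus a function supported on $|z_j|<\eta$. That event has conditional probability at most $\eta/\eta_1=\kappa^2$ given $z_0$. By Cauchy--Schwarz, the maximal correlation of the tent with $z_{0,j}$ is at most $C\kappa$. The maximal correlation of a product of independent pairs is the largest of the individual ones \cite{Wits}. Hence $\Ent\E[\Lambda\mid z_0]\le\Var\E[\Lambda\mid z_0]\le C\kappa^2$.

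For the second term we use the entropy form of the geometric Brascamp--Lieb inequality \cite{CC}. It states that if an average of projections $P_{E'}$ equals $uI$, then the same average of $\Ent\E[F\mid P_{E'}\xi]$ is at most $u\Ent F$, for every $F\ge0$. Let $E'$ range over the images of $E$ under signed permutations, so that $u=\dim E/B$. These maps preserve $\Lambda$ and the law of $(z_0,\xi)$, so they do not change the second term. It is therefore at most $u\,\E_{z_0}\Ent_\xi\Lambda\le u\Ent\Lambda$. This proves \eqref{overlap}.

\medskip\noindent\underline{\textbf{From a planted sample to the true sample}}\medskip

Let $\PP_1$ be the law of $(s,y,g)$. Define a planted sample by drawing $U$ uniformly, and then $n$ independent points with density $\Lambda_{s,y}(Ug)$ with respect to $\PP_1$. The law $\QQ$ of this sample has density $\mathcal L=\E_{U'}\prod_i\Lambda_{s_i,y_i}(U'g_i)$. Under the planted law, given $U$ and all $(s_i,y_i,z_i)$ with $z_i=Ug_i$, the mean of $\mathcal L$ is
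\[
\E_Q\prod_i(\Lambda_{s_i,y_i})_Q(z_i),
\]
where $Q$ has density \eqref{haar} with $(B,d_1)$ in place of $(k,d)$.

Since $\Lambda\le C$, a thin enough neighborhood of $\|Q\|_{\rm op}=1$ contributes at most $1$ to this mean. On the remaining compact set the uniform law of large numbers applies. So as $d\to\infty$, the logarithm of the mean, divided by $n$, is at most the positive part of
\[
\sup_Q\Big\{\frac{\dim E}BI_*+C\kappa+\frac{1-\varepsilon}{2\alpha}\log\det(I-QQ^T)\Big\},
\]
up to a vanishing error. We have $\log\det(I-QQ^T)\le-2(\chi-3\varepsilon)L\dim E$, so by \eqref{room} the supremum is at most $C\kappa$. Markov's inequality and $\mathcal L\le C^n$ now give $\mathrm{KL}(\QQ\,\|\,\PP_1^n)\le C\kappa n$.

We use Marton's coupling \cite{Marton}. Let $\QQ_i$ be the law of the $i$th planted point given the earlier ones, with $U$ averaged out. Keep this point with probability $\min(1,d\PP_1/d\QQ_i)$. Otherwise redraw it, with fresh randomness, from the normalized measure $(\PP_1-\QQ_i)_+$. The resulting sample has law $\PP_1^n$, and we take it as the training sample. By Pinsker's inequality and the chain rule, the expected fraction of redrawn points is at most $C\sqrt\kappa$.

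If sets $A_U$ have $\PP_1(A_U)\le a$ for every $U$, then each training point lies in $A_U$ with probability at most $Ca$. For kept points this follows from $\Lambda\le C$. For redrawn points, the probability of a redraw cancels the normalization. So the bounds \eqref{tails} hold, up to a constant factor, at the training points.

Replace the jumps of $\vartheta$ by linear pieces of length $L^{-40}$ to get $\tilde\vartheta$, and set
\[
f_1(x)=L^{10}\big(\Sigma(Ug)-\tilde\vartheta(s)\big).
\]
Whp, all but a vanishing fraction of the training points are kept and have $|f_1|>2$ and $\sgn f_1=\hat y$. This proves (b).

\medskip\noindent\underline{\textbf{Fitting the remaining points}}\medskip

In case (a) every kept point has $\hat y=y$. Let $u_i=\min\{L^{12},(2-y_if_1(x_i))_+\}$. Then $\E|u|^2\le CnL^{-10}$, so whp $|u|^2\le nL^{-9}$. The vectors $g_i'$ have not been used so far. Put
\[
M=\sum_iy_iu_i(g_i'g_i'^T-I),\qquad A=\sqrt k\,L^{-3}.
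\]
Bernstein's inequality and a net on the sphere give, whp, $\|M\|_{\rm op}\le C(\sqrt d\,|u|+dL^{12})\le Ad_2/2$. Bernstein's inequality also gives $|g_i'|^2/d_2\to1$ and $g_i'^TMg_i'/d_2^2-y_iu_i\to0$, uniformly in $i$, as $d\to\infty$.

Let $N=\lfloor k/L\rfloor$. For $j\le N$, draw independent centered Gaussian vectors $w_j^\pm$ with covariance $(I\pm M/(Ad_2))/d_2$, and set
\[
f_2(x)=\frac{2A}N\sum_{j\le N}\big(|g'^Tw_j^+|-|g'^Tw_j^-|\big).
\]
This network has $4N$ units and, whp, norm at most $\sqrt k$. Given the data, $g_i'^Tw_j^\pm$ has variance $1\pm y_iu_i/A+o(1)$ as $d\to\infty$. So $y_if_2(x_i)$ has mean at least $u_i-o(1)$, and it is sub-Gaussian with variance proxy $CA^2/N\le CL^{-5}$.

The deficit $e_i=(1-y_i(f_1+f_2)(x_i))_+$ is thus zero unless $|\Sigma(Ug_i)|>L$ or $f_2(x_i)$ is at least $1/2$ away from its mean. By \eqref{tails} and the sub-Gaussian bound, whp the vector $\tilde e_i=y_i(e_i+2)\one\{e_i>0\}$ has $|\tilde e|^2\le d_2/k$.

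Let $\gamma\sim N(0,I_n)$. By Gordon's comparison inequality \cite{Gordon},
\[
\E\min_{|v|=1}\Big(\Big|\sum_iv_ig_i'\Big|+L\|v\|_1\Big)\ge\E|g'|-\E\max_{|v|=1}(v^T\gamma-L\|v\|_1)\ge\E|g'|-\sqrt{n\E(|\gamma_1|-L)_+^2}.
\]
By Gaussian concentration, the minimum is whp at least $\sqrt{d_2}/2$. Hence $v^T\tilde e\le|\sum_iv_ig_i'|+\|v\|_1$ for every $v$. By convex separation there is $w$ with $|w|\le1$ and $|w^Tg_i'-\tilde e_i|\le1$ for all $i$. Then
\[
f=f_1+f_2+\sigma(w^Tg'-1)-\sigma(-w^Tg'-1)
\]
has margin at least one at every training point. It has $3B+4N+O(1)\le k$ units and norm at most $k^\theta$.
\end{proof}

\subsection{The global minimizer}
The two bounds match, and we obtain the main result.

\begin{theorem}\label{main}
Assume \eqref{regime}, let $r=\chi(\theta)/(3\bar\alpha)$, and let $\hat f$ be any global minimizer of the regularized risk.
\begin{itemize}
\item[(a)] If $r>H$, then for the hinge loss and for the ramp loss,
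\[
\hat R(\hat f)\to0,\qquad R(\hat f)\to R_{NN}=2\E p(1-p).
\]
\item[(b)] If $r\le H$, let $\delta$ solve $\E(h(p)-h(\delta))_+=r$. Then for the ramp loss,
\[
\hat R(\hat f)\to\E\min(p,\delta),\qquad R(\hat f)\to R_B+\E\Big[(1-2p)\frac{(p-\delta)_+}{1-2\delta}\Big],
\]
where the last term is zero if $r=0$.
\end{itemize}
\end{theorem}

\begin{proof}
(b) Apply Theorem \ref{build} with an exponent $\theta'<\min(\theta,2)$. The resulting network has penalty $k^{\theta'}\lambda/\alpha\to0$. Let $\theta'$ increase to $\min(\theta,2)$. By \eqref{risk}, \eqref{ramp} and the continuity of $D$,
\begin{equation}\label{avg}
\int_{-1}^1\hat R(\hat f-t)\,dt\le2D(r)+o(1).
\end{equation}
By \eqref{risk}, Lemma \ref{forster} and the continuity of $\chi$, the network $\hat f-t$ is $(\chi(\theta),o(1))$-stable for all $t$ outside a set of measure $o(1)$. For those $t$, Theorem \ref{gen} bounds the integrand below by $D(r)-o(1)$. So there are $t_-<0<t_+$ such that the networks $\hat f-t_\pm$ are stable and have training error $D(r)+o(1)$.

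Theorem \ref{gen} now gives $R(\hat f-t_\pm)\to T(r)$ and $\PP(\hat f(x)>t_\pm)\to P_r$. Hence $\PP(t_-<\hat f(x)\le t_+)\to0$, so the signs of $\hat f$ and $\hat f-t_+$ differ with vanishing probability. Therefore $R(\hat f)\to T(r)$, and $\hat R(\hat f)\to D(r)$ by Lemma \ref{transfer}.

(a) Let $\chi_0=3\bar\alpha H<\chi(\theta)$ and $\theta_0=(1+3\chi_0)/2<\min(\theta,2)$. For each $\theta'$ slightly above $\theta_0$, Theorem \ref{build} gives a network with zero loss and norm at most $k^{\theta'}$. So $\|\hat f\|\le k^{\theta'}$, and the average loss of $\hat f$ is at most $k^{\theta'}\lambda/\alpha\to0$. The hinge loss dominates the ramp loss, so \eqref{avg} holds with $D(H)=0$. By Lemma \ref{forster}, $\hat f-t$ is $(\chi_0,o(1))$-stable outside a set of $t$ of measure $o(1)$. The argument for (b) now applies with $r=H$.
\end{proof}

The proof of (a) also covers the maximum margin network, which minimizes $\|f\|$ subject to $y_if(x_i)\ge1$, for every $\bar\alpha<1/(3H)$. The next result holds for any method of training.

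\begin{theorem}\label{unreg}
If $\bar\alpha<1/(3H)$, then whp some network classifies all training points correctly. If $\bar\alpha>1/(3H)$, then whp none does. For $\bar\alpha\ge1/(3H)$ and $r=1/(3\bar\alpha)$, the least training error tends to $D(r)$, and any networks with $\hat R(f)\to D(r)$ have $R(f)\to T(r)$.
\end{theorem}

\begin{proof}
Use Theorem \ref{build} with $\theta=2$, together with \eqref{ramp}, for existence. The other claims follow from Theorem \ref{gen} and the first part of Lemma \ref{forster}.
\end{proof}

\section{Theoretical generalization error curves}
The low points of the curve are covered by standard arguments. Here \eqref{regime} is not assumed.

\begin{proposition}\label{low}
Let $k\ge2$, $\alpha>2$ and $\lambda>0$. For either loss, with probability tending to one as $d\to\infty$,
\[
R(\hat f)-R_B\le C\sqrt{\lambda/\alpha}+C\min\Big\{\sqrt\alpha/\lambda,\ \sqrt{k\log\alpha/\alpha}\Big\}.
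\]
\end{proposition}

\begin{proof}
The function $A(s-s_0)$ clipped to $[-1,1]$ has norm $2A$ and expected loss at most $2R_B+C/A$. Taking $A=\sqrt{\alpha/\lambda}$ shows that the average ramp loss of $\hat f$ is at most $2R_B+C\sqrt{\lambda/\alpha}$.

By \eqref{ramp}, \eqref{growth} and the Vapnik--Chervonenkis inequality, the average and expected ramp losses differ by at most $C\sqrt{k\log\alpha/\alpha}$, uniformly over networks. On $\|f\|\le\alpha/\lambda$ they also differ by at most $C(\alpha/\lambda)\alpha^{-1/2}$. This follows from symmetrization and the contraction principle, applied to the loss and then to the functions $\sigma(w^Tx-t)-\sigma(-t)$. The scalars $t$ and $b$ are handled by grids of polynomial size. Finally, the expected ramp loss of any $f$ is at least $2R_B+(R(f)-R_B)$.
\end{proof}

Fix $\varepsilon>0$ and a large enough $\lambda$. For either loss, the test error is at most $R_B+\varepsilon$ at $\alpha=\lambda^{3/2}$. It tends to $R_{NN}$ at $\alpha=k\log k/(10H)$, and to $R_B$ at $\alpha=k\log^2k$. This is double descent in $\alpha$, at one width and one regularization strength.

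\subsection{Effect of regularization on the plateau}
For the ramp loss, the plateau ends at $\alpha=\chi k\log k/(3H)$.
\begin{itemize}
\item For $\lambda\le k^{-1}$ we have $\chi=1$, and the plateau reaches the interpolation threshold.
\item For every fixed $\lambda>0$ we have $\chi=1/3$. The plateau is three times shorter and has the same height.
\item For $\lambda=k^{\zeta}$ with $1/2\le\zeta<1$ we have $\chi=0$, and the limiting test error is $R_B$ for every $\bar\alpha$.
\end{itemize}
So regularization removes the plateau only when $\lambda$ reaches $k^{1/2-o(1)}$. The proof also shows why the curve is flat. Weight decay selects the least norm at which the labels can be stored, so the minimizer always sits at the interpolation threshold of its own norm ball.

\subsection{Different cluster sizes}
The class probabilities and the signal strength enter only through the law of $p$. For every $\rho_1$ we have $R_B<R_{NN}<2R_B$. As the clusters become very uneven or very far apart, $H\to0$ and the second descent starts later.

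\section{Conclusion}
We have found the limiting test error of globally optimal two-layer ReLU classifiers on the scale $\alpha\asymp k\log k$, on which they lose the ability to interpolate. The curve consists of a plateau at the nearest neighbor error and an explicit second descent, and the regularization strength only rescales its horizontal axis.

The results take $d\to\infty$ before $k\to\infty$, and the corrections may decay only logarithmically in $k$. We have not computed the rising part of the curve, which lies at $\alpha=o(k\log k)$. For the hinge loss we prove that the second descent occurs but do not find its shape. The theorems concern global minimizers, and we do not claim that an efficient algorithm finds them.

\section{Supplementary material}
This section proves Theorem \ref{stab}. Its notation is local, and its constants depend only on $K$. Let $\Pi_p$ be the projection on Hermite polynomials of degree $p$, let $\|\cdot\|_2$ be the Gaussian $L^2$ norm, and put
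\[
\|g\|_*^2=\sum_{p\ge2}p^{1/4}\|\Pi_pg\|_2^2 .
\]
We show that, after zooming in at a random point, there is a fixed positive probability that $f$ nearly coincides with a function $F$ satisfying $\|F\|_*\le C\|F\|_2$. One more zoom then fixes the sign with positive probability, and we repeat.

\subsection{Clusters are almost orthogonal}
Let $\gamma=\sqrt{(K-1)/2}\in(2^{-1/2},1)$. By \eqref{frame}, $\sum_{j\ne i}(w_i^Tw_j)^2\le K-1$. So each unit $i$ has at most one \emph{partner} $j$ with $|w_i^Tw_j|>\gamma$. Using $\sigma(-u)=\sigma(u)-u$, we may assume that partners have $w_i^Tw_j>\gamma$. A \emph{cluster} is a pair of partners or a unit without a partner.

\begin{lemma}\label{riesz}
For each cluster $c$, let $g_c$ be a sum of square integrable functions of $w_j^T\xi$, $j\in c$. There is $p_0\geq 4$ such that
\[
\Big\|\Pi_p\sum_cg_c\Big\|_2^2\le C\sum_c\|\Pi_pg_c\|_2^2\quad(p\ge2),\qquad
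\Big\|\Pi_p\sum_cg_c\Big\|_2^2\ge\frac12\sum_c\|\Pi_pg_c\|_2^2\quad(p\ge p_0).
\]
\end{lemma}

\begin{proof}
The function $\Pi_pg_c$ corresponds isometrically to a tensor $T_c=aw_i^{\otimes p}+a'w_j^{\otimes p}$, with $a'=0$ for a single unit. Since $0\le(w_i^Tw_j)^p\le w_i^Tw_j$, both $|a+a'|$ and $|a'|\,|w_i-w_j|$ are at most $\sqrt2|T_c|$. Write
\[
T_c=(a+a')w_i^{\otimes p}+a'\sum_{m=0}^{p-1}w_j^{\otimes m}\otimes(w_j-w_i)\otimes w_i^{\otimes(p-1-m)}.
\]
Each of these $p+1$ terms has norm at most $\sqrt2|T_c|$, and all but at most one of its factors are $w_i$ or $w_j$.

For $c\ne c'$, let $\gamma_{cc'}\le\gamma$ be the largest $|w_i^Tw_{i'}|$ with $i\in c$ and $i'\in c'$. Then $\sum_{c'}\gamma_{cc'}^2\le4$ and $|\langle T_c,T_{c'}\rangle|\le2(p+1)^2\gamma_{cc'}^{p-2}|T_c||T_{c'}|$. For $p\ge4$ this gives
\[
\Big|\,\Big|\sum_cT_c\Big|^2-\sum_c|T_c|^2\Big|\le8(p+1)^2\gamma^{p-4}\sum_c|T_c|^2,
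\]
which proves both claims in that range. For $p=2,3$, sum each of the $p+1$ terms over $c$ separately, and use $|\sum_jw_j\otimes S_j|^2\le K\sum_j|S_j|^2$, which follows from \eqref{frame}.
\end{proof}

\subsection{The network near a random point}
A unit with $|t_j|>L$ is affine outside a set of probability $e^{-L^2/2}$. We replace all such units by affine functions, which changes $f$ with probability $o(1)$. We also merge identical units and delete those with $a_j=0$.

Let $\varrho=L^{-10}$. Up to an affine function,
\[
\varrho^{-1}f_{z,\varrho}(\xi)=\sum_ja_j\sigma_j(\xi),\qquad\sigma_j(\xi)=\sigma(w_j^T\xi-\tau_j),\qquad \tau_j=\frac{t_j-\sqrt{1-\varrho^2}\,w_j^Tz}{\varrho}.
\]
On $[-L,L]$ the density of $\tau_j$ is $(1+o(1))\pi_j$, where $\pi_j$ is its value at zero. Also, $|\tau_j|\le L$ implies $|w_j^Tz|\le2L$.

For partners $i,j$, put $\zeta=\tau_j-\tau_i$ and $\Delta^2=\E\zeta^2>0$. Then $\zeta=\E\zeta+\sd(\zeta)\,u^Tz$, where $u$ is the unit vector along $w_i-w_j$, or $u=0$ if $w_i=w_j$. We have
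\begin{equation}\label{angle}
|u^Tw_i|=|u^Tw_j|=|w_i-w_j|/2\le\min\{1/2,\ \varrho\sd(\zeta)\}.
\end{equation}
Given any value $\tau_i\in[-1,1]$, the variable $\zeta$ is Gaussian with
\begin{equation}\label{cond}
\E[\zeta^2\mid\tau_i]\ge\tfrac12\min(\Delta,L^2)^2.
\end{equation}
Indeed, conditioning keeps at least $3/4$ of the variance, which settles the case $\sd(\zeta)\ge L^2$. Otherwise $|u^Tw_i|\le L^{-8}$, and conditioning changes the mean and the standard deviation by $o(\Delta)$.

We group the units into \emph{atoms} $\nu$. Each atom has a leader $i$, an amplitude $A_\nu>0$ and an event $\mathcal E_\nu$ determined by $z$.
\begin{itemize}
\item Partners with $\Delta\le L^2$ form one atom, with the leader chosen so that $|a_i|\ge|a_j|$. Put $A_\nu=|a_i+a_j|+|a_i|\min(1,\Delta)$, $u_\nu=u$ and $\mathcal E_\nu=\{|\tau_i|\le1,\ |\zeta|\ge c_0\Delta,\ |u^Tz|\le3\}$, where $c_0$ is a small absolute constant.
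\item Every other unit $i$ is an atom by itself, with $A_\nu=|a_i|$ and $u_\nu=0$. The event $\mathcal E_\nu$ is that $|\tau_i|\le1$ and that the partner $j$, if there is one, has $|\tau_j|>L$.
\end{itemize}
Let
\[
\pi_\nu=\pi_i,\qquad g_\nu=\sum_{j\in\nu}a_j\sigma_j,\qquad W_\nu=\big(1+(u_\nu^Tz)^2\big)\sum_{j\in\nu}e^{-|\tau_j|}\one\{|\tau_j|\le L\}.
\]
Within an atom $|t_i-t_j|\le\varrho L^2$, so $\pi_j\le C\pi_\nu$. With \eqref{angle} this gives $\E W_\nu\le C\pi_\nu$. A Gaussian variable with second moment one lies in $[-t,t]$ with probability at most $Ct$. So \eqref{cond} gives $\PP(\mathcal E_\nu)\ge c\pi_\nu$. On $\mathcal E_\nu$ we have $c\le W_\nu\le C$, and any other atom of the same cluster has $W=0$.

To \emph{linearize} an atom is to replace $g_\nu$ by the affine function that it equals near $\xi=0$. This changes it on a set of $\xi$ of probability at most $CW_\nu+2e^{-L^2/2}$.

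\begin{lemma}\label{atoms}
\begin{itemize}
\item[(i)] If $W_\nu>0$, then $\|g_\nu\|_*^2\le CA_\nu^2W_\nu$.
\item[(ii)] On $\mathcal E_\nu$, $\sum_{p\ge p_0}\|\Pi_pg_\nu\|_2^2\ge cA_\nu^2$.
\item[(iii)] For any numbers $x_\nu\in[0,1]$ and any atom $\nu'$,
\[
\sum_{\nu\ne\nu'}x_\nu\E[\one_{\mathcal E_\nu}W_{\nu'}]\le C\pi_{\nu'}\Big(\sum_\nu x_\nu\pi_\nu+L^{-1}\Big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\xi_t=\xi\cos t+\xi'\sin t$, with $\xi'$ an independent copy of $\xi$. Since $\int_0^1(1-\cos^pt)t^{-3/2}dt\ge cp^{1/4}$,
\[
\|g\|_*^2\le C\int_0^1\E(g(\xi)-g(\xi_t))^2\,t^{-3/2}\,dt .
\]
Take $g=\ell(\xi)\one\{w^T\xi>\tau\}$ with $\ell$ affine, $|w|=1$ and $\tau\ge0$. By Rice's formula, the hyperplane separates $\xi$ from $\xi_t$ with probability at most $te^{-\tau^2/2}$. By H\"older's inequality, the expectation above is at most $C\|\ell\|_2^2\,t^{7/8}e^{-\tau^2/4}$. So $\|g\|_*^2\le C\|\ell\|_2^2e^{-\tau^2/4}$. Subtracting $\ell$ gives the same bound for $\tau<0$. In particular $\|\sigma_j\|_*^2\le Ce^{-|\tau_j|}$, which settles atoms with one unit.

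For a pair, write $\ell_j=w_j^T\xi-\tau_j$. Then $\sigma_j-\sigma_i=(\ell_j-\ell_i)\int_0^1\one\{\ell_i+t(\ell_j-\ell_i)>0\}\,dt$. Use this when $|\zeta|\le1$, and the triangle inequality otherwise, to get
\[
\|\sigma_j-\sigma_i\|_*^2\le C\min\{1,\zeta^2+|w_i-w_j|^2\}\,(e^{-|\tau_i|}+e^{-|\tau_j|})\le C\min(1,\Delta)^2W_\nu .
\]
Finally, $g_\nu=(a_i+a_j)\sigma_i+a_j(\sigma_j-\sigma_i)$.

(ii) Let $\psi_q$ be the $q$th monic Hermite polynomial times the standard normal density. Then $\psi_{q+1}(\tau)+q\psi_{q-1}(\tau)=\tau\psi_q(\tau)$, and consecutive $\psi_q$ have no common zero. The tensor of $\Pi_p\sigma_j$ is $\psi_{p-2}(\tau_j)w_j^{\otimes p}/\sqrt{p!}$. This settles atoms with one unit.

For a pair, let $S^2$ be the sum in (ii), and let $m_q=a_i\psi_q(\tau_i)+a_j\psi_q(\tau_j)$. The vector $v=(w_i+w_j)/(1+w_i^Tw_j)$ has $v^Tw_i=v^Tw_j=1$ and $|v|\le\sqrt2$. Pairing the tensors with powers of $v$ gives $|m_q|\le CS$ for $p_0\le q\le p_0+3$. The recurrence gives
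\[
m_{q+1}+qm_{q-1}-\tau_jm_q=-a_i\zeta\,\psi_q(\tau_i).
\]
Taking $q=p_0+1$ and $q=p_0+2$, and using $|\tau_i|\le1$, we get $|a_i|\min(1,|\zeta|)\le CS$. Hence $|a_i|\min(1,\Delta)\le CS$. If $\Delta\ge1$, then $A_\nu\le3|a_i|$ and we are done. If $\Delta<1$, then $|\tau_j|\le5$, and the identity $(a_i+a_j)\psi_q(\tau_j)=m_q+a_i(\psi_q(\tau_j)-\psi_q(\tau_i))$ gives $|a_i+a_j|\le CS$.

(iii) An atom $\nu$ in the cluster of $\nu'$ contributes zero. For the others, let $i$ be the leader of $\nu$, fix $j\in\nu'$, and consider
\[
\E\Big[\one\{|\tau_i|\le1\}\,\big(1+(u_{\nu'}^Tz)^2\big)\,e^{-|\tau_j|}\one\{|\tau_j|\le L\}\Big].
\]
Suppose first that $|w_i^Tw_j|$ and $|w_i^Tu_{\nu'}|$ are at most $L^{-2}$. By \eqref{angle}, so is $|w_j^Tu_{\nu'}|$. On $[-2L,2L]^2$ the joint density of $(w_i^Tz,w_j^Tz)$ is then at most $C$ times the product of the marginals, and the conditional second moment of $u_{\nu'}^Tz$ is bounded. So the expectation is at most $C\pi_\nu\pi_{\nu'}$.

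By \eqref{frame}, at most $2KL^4$ leaders remain. For these, $|w_i^Tw_j|\le\gamma$ gives $\PP(|\tau_i|\le1\mid\tau_j)\le C\varrho$. Cauchy--Schwarz, conditionally on $\tau_j$, bounds the expectation by $C\varrho^{1/2}\pi_{\nu'}=CL^{-5}\pi_{\nu'}$.
\end{proof}

\subsection{Proof of Theorem \ref{stab}}
Fix a small $M>0$. The constants below do not depend on $M$, and $k$ is large in terms of $M$.

\medskip\noindent\emph{Step 1. With probability at least $cM$ over $z$, the function $\varrho^{-1}f_{z,\varrho}$ agrees, outside a set of probability $CM$, with a function $F$ satisfying $\|F\|_*\le C\|F\|_2$.}

If $\sum_\nu\pi_\nu\le M$, then $\sum_\nu W_\nu\le CM$ with probability at least $1/2$. Linearizing all atoms then gives an affine $F$, which has $\|F\|_*=0$.

Otherwise, rescale $f$ so that the numbers $x_\nu=\min(1,A_\nu^2)$ satisfy $\sum_\nu x_\nu\pi_\nu=M$. Put
\[
X=\sum_\nu x_\nu\one_{\mathcal E_\nu},\qquad Y_\nu=\sum_{\nu'\ne\nu}x_{\nu'}W_{\nu'},
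\]
so that $\E X\ge cM$. Draw the pair $(\nu,z)$ with weight $x_\nu\one_{\mathcal E_\nu}(z)/\E X$. Under this law, $Y_\nu$ has mean at most $CM$ by Lemma \ref{atoms}(iii), and $X<\E X/4$ has probability at most $1/4$.

Let $\mathcal Z$ be the set of $z$ at which $X\ge\E X/4$ and some $\nu$ satisfies both $\mathcal E_\nu$ and $Y_\nu\le4CM$. The last two bounds give $\E[X\one_{\mathcal Z}]\ge\E X/2$. On $\mathcal Z$ we have $X\le1+CY_\nu\le C$. So $\PP(\mathcal Z)\ge cM$.

Fix $z\in\mathcal Z$ and such a $\nu$. Keep $\nu$ and all atoms with $A_{\nu'}\le1$ and $W_{\nu'}>0$. Linearize the rest, and call the result $F$. Every linearized atom has $x_{\nu'}=1$ or $W_{\nu'}=0$, so the function changes with probability at most $CY_\nu+o(1)\le CM$. For small $M$, no linearized atom satisfies $\mathcal E_{\nu'}$, since it would force $Y_\nu\ge c$. Hence
\[
S:=\sum_{\nu'\ \rm kept}A_{\nu'}^2\one_{\mathcal E_{\nu'}}\ge\max(A_\nu^2,X)\ge c(A_\nu^2+M).
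\]
An atom satisfying its event is the only kept atom of its cluster. So Lemmas \ref{riesz} and \ref{atoms} give
\[
\|F\|_*^2\le C\sum_{\nu'\ \rm kept}A_{\nu'}^2W_{\nu'}\le C(A_\nu^2+M)\le CS\le C\|F\|_2^2 .
\]

\noindent\emph{Step 2. With probability at least $cM$ over $z$, $V(f_{z,\varrho^2})\le CM$.}

Two successive zooms by $\varrho$ have the law of one zoom by $\varrho^2$. So it suffices to show that a second zoom fixes the sign of $F$ with probability at least $c$. This is clear if $F=0$. Otherwise normalize $\|F\|_2=1$.

For a constant $p_1$, the projection $F_1$ of $F$ on degrees at most $p_1$ has $\|F_1\|_2^2\ge1/2$. By hypercontractivity, $1/2\le\E FF_1\le3^{p_1/2}\|F\|_{4/3}$. By the Paley--Zygmund inequality, $\PP(|F|\ge c_1)\ge c_1$ for some constant $c_1>0$. Also,
\[
\E_{z'}\Var F_{z',\varrho}=\sum_p\big(1-(1-\varrho^2)^p\big)\|\Pi_pF\|_2^2\le\varrho^{1/2}(1+\|F\|_*^2)=o(1).
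\]
So with probability at least $c_1/2$ over $z'$, the function $F_{z',\varrho}$ has mean at least $c_1/2$ in absolute value and variance $o(1)$. Its sign is then constant outside a set of probability $o(1)$. By Markov's inequality, the exceptional set of Step 1 has conditional probability at most $CM$, except for a set of $z'$ of probability $c_1/4$. This proves Step 2.

\medskip\noindent\emph{Step 3. Iteration.}

The class $\mathcal G_K$ is closed under zooming. Let $V_j$ be the value of $V$ after $j$ independent zooms by $\varrho^2$. These are successive conditional variances of one indicator, so they form a supermartingale with values in $[0,1]$. By Step 2, each $V_j$ is at most $CM$ with conditional probability at least $cM$ given the past. Stopping at the first such $j$ gives
\[
\E V_N\le CM+(1-cM)^N .
\]
Choose $M$, and then $N$, so that the right side is at most $\varepsilon$. The theorem holds with $J=20N$. \qed

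\end{document}
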